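# THE PRICE OF A SMALL OBJECTIVE GAP IN PENALTY METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that a dual feasible point and two exterior penalty problems suffice to satisfy the Karush-Kuhn-Tucker (KKT) conditions of a linear program to any tolerance $\delta$. The resulting primal and dual objective values need not be close. We determine the cost of requiring also that they differ by at most $\eta$, given primal and dual feasible points whose objective values differ by $D$.

First, $k$ penalty problems suffice if $D<(2^k-1)\eta$. If $D>(2^k-1)\eta$ and $\delta$ is small enough, they do not suffice for any deterministic method that learns the constraints only through such problems. This holds with two variables, and even if augmented Lagrangians are allowed.

Second, let the data and the given points have norm at most 3, let $D\le1$, and place no bound on the dimension or on the size of a solution. Then $O(\delta^{-2}\ln(1/\delta))$ matrix-vector products give either a small KKT residual, or approximate feasibility with a small objective gap. Obtaining a small residual and a small gap together takes, in the worst case, $e^{\Theta(1/\eta)}$ products when $\delta=\eta$ and $e^{(1+o(1))/\eta}$ products when $\delta=\eta^4$, even for randomized methods.

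AMS (MOS) Classification: 90C05, 90C60, 65K05

Key Words: Penalty functions, linear programs, duality, stopping tests, lower bounds

## 1. Introduction

Our subject is the pair of dual linear programs

$$(1.1)\qquad \max_x\ cx\ \ \text{s.t. } Ax\le b,\ x\ge0,\qquad\qquad \min_u\ bu\ \ \text{s.t. } A^Tu\ge c,\ u\ge0,$$

where $A$ is a real $m\times n$ matrix. Throughout, $\hat x$ and $\hat u$ are given feasible points and $D:=b\hat u-c\hat x$. The error in the KKT conditions is measured by the natural residual

$$(1.2)\qquad r(x,u):=\big\|\big(\min\{x,\,A^Tu-c\},\ \min\{u,\,b-Ax\}\big)\big\|.$$

Mangasarian [11, Theorem 4.1] proved that $r$ can be brought below any prescribed tolerance by solving the exterior penalty problem

$$(1.3)\qquad \min_{(u,v)\ge0}\ bu+\frac1{2\varepsilon}\|c-A^Tu+v\|^2,\qquad x:=\frac1\varepsilon(c-A^Tu+v),$$

for two values of $\varepsilon$. His rule needs $\hat u$, but no condition number and no bound on a solution. (The point $\hat x$ can be taken from the first problem.) His theorem does not control the gap $cx-bu$. This gap is twice the product of the penalty parameter and the penalty term, which is shown in [11, Theorem 2.8] to tend to zero, without a rate. We ask whether it can be controlled at a comparable price. Call $(x,u)\ge0$ a *$(\delta,\eta)$-solution* if

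$$(1.4)\qquad r(x,u)\le\delta\quad\text{and}\quad |cx-bu|\le\eta .$$

Up to the choice of norms and scaling, (1.4) is the test used by splitting solvers that maintain complementarity [15]. Other solvers test only feasibility and the gap [2].

In Section 3 we count penalty problems. Theorem 3.1 finds a $(\delta,\eta)$-solution with $k$ problems (1.3) whenever $D<(2^k-1)\eta$. Theorem 3.2 shows that this threshold is exact, for small $\delta$, among deterministic methods that see the constraints only through penalty problems. Such a method may change its penalty function within a broad convex class, shift multipliers, and return any pair it likes.

In Section 4 we count products of $A$ and $A^T$ with vectors, for bounded data, bounded $\hat x$ and $\hat u$, $D\le1$, and unrestricted dimension. By Theorem 4.1, the residual test of [11] can be passed at polynomial cost, and so can the test of feasibility and gap. By Theorems 4.1 and 4.3, their conjunction (1.4) costs $e^{\Theta(1/\eta)}$ for $\delta=\eta$, and $e^{1/\eta}$ up to a polynomial factor for $\delta=\eta^4$. Corollary 4.4 gives the same lower bounds for the successive overrelaxation (SOR) scheme considered in [11], on explicit sparse programs with a specified row order.

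The lower bounds for first-order methods that we know of, such as [3,9,13,16], are polynomial in the inverse accuracy and in parameters such as a condition number or the size of a solution. They do not separate these stopping tests. A polynomial lower bound on the quadratic penalty parameter, for nonlinear problems without multipliers, appears in [12]. Vanishing products of multipliers and constraints are studied as an asymptotic optimality condition in [1]. The result closest to Section 3 is the logarithmic complexity of finding a stationary point in one variable [6]. Our adversary subdivides intervals as in the familiar strategy for Ehrenfeucht's game [10] on linear orders. The bound for linear equations in the Appendix is of a known kind [4,8,13]. What is new in Section 4 is that (1.4) forces a method to solve such equations to exponential accuracy, together with the matching upper bound.

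As for notation, juxtaposed vectors denote their scalar product, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Minima of vectors and the positive part $x_+$ are taken componentwise. $A_i$ is row $i$ of $A$, and $\mathbf e_1$ is the first coordinate vector.

## 2. Some Properties of Perturbed Linear Programs

All our upper bounds come from saddle points, on $x\ge0$ and $u\ge0$, of

$$L(x,u):=cx+u(b-Ax)-\frac\varepsilon2\|x\|^2+\frac\mu2\|u\|^2,\qquad \varepsilon>0,\ \mu\ge0 .$$

These exist and are characterized by

$$(2.1)\qquad \min\{x,\ A^Tu-c+\varepsilon x\}=0,\qquad \min\{u,\ b-Ax+\mu u\}=0 .$$

For $\mu=0$ they are the pairs given by (1.3), and $x$ is then primal feasible.

**2.1 Proposition** Let $(x,u)$ satisfy (2.1), let $E:=\varepsilon\|x\|^2+\mu\|u\|^2$, and let $x'$ be primal feasible. Then

$$(2.2)\qquad cx-bu=E,\qquad r(x,u)^2\le\max\{\varepsilon,\mu\}\,E,$$

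$$(2.3)\qquad bu\ge cx'-\varepsilon xx',\qquad cx\le b\hat u+\mu u\hat u,$$

$$(2.4)\qquad c\hat x-\frac\varepsilon2\|\hat x\|^2\le L(x,u)\le b\hat u+\frac\mu2\|\hat u\|^2 .$$

**Proof** Adding $x(A^Tu-c+\varepsilon x)=0$ and $u(b-Ax+\mu u)=0$ gives $cx-bu=E$. Comparison of (1.2) with (2.1) gives $r(x,u)\le\|(\varepsilon x,\mu u)\|$, which completes (2.2). For (2.3) use

$$bu\ge uAx'\ge(c-\varepsilon x)x',\qquad cx\le\hat uAx\le\hat u(b+\mu u).$$

Finally, (2.4) follows from $L(\hat x,u)\le L(x,u)\le L(x,\hat u)$ and the feasibility of $\hat x$ and $\hat u$. □

The saddle value increases when $\varepsilon$ is lowered and $\mu$ is raised. A related monotonicity is used for semidefinite programs in [17]. We need the following quantitative form.

**2.2 Proposition** Let $0<h<1$, $\varepsilon_i=\varepsilon_0(1-h)^i$ and $\mu_i=\varepsilon_0(1-h)^{N+1-i}$ for $i=0,\dots,N+1$. Let $(x_i,u_i)$ be the corresponding saddle points. Then

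$$(2.5)\qquad h\sum_{i=1}^N(cx_i-bu_i)\le 2D+\varepsilon_0\big(\|\hat x\|^2+\|\hat u\|^2\big).$$

**Proof** Let $L_i$ be the $i$-th function and $V_i$ its saddle value. Then

$$V_{i+1}-V_i\ge L_{i+1}(x_i,u_{i+1})-L_i(x_i,u_{i+1})=\frac h2\big(\varepsilon_i\|x_i\|^2+\mu_{i+1}\|u_{i+1}\|^2\big).$$

Sum over $i=0,\dots,N$ and apply (2.2) and (2.4). □

## 3. Bounds on the Number of Penalty Problems

For widely separated values of $\varepsilon$, the intervals $[bu,cx]$ produced by (1.3) are almost disjoint. A short one can therefore be found by bisection.

**3.1 Theorem** Let $\delta,\eta>0$, $k\ge1$ and $D<(2^k-1)\eta$. Solving (1.3) for at most $k$ values of $\varepsilon$ yields a $(\delta,\eta)$-solution. These values are determined by $\delta,\eta,k,\|\hat x\|,c\hat x,b\hat u$ and the objective values already computed.

**Proof** Put $K:=2D+\|\hat x\|^2$. Choose $\theta\in(0,1)$ so that $\eta':=\eta-K\theta$ satisfies $D<(2^k-1)\eta'$, and let

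$$\varepsilon_j:=\theta^{2j}\min\{1,\delta^2/\eta\}.$$

For $0<j<2^k$ let $(x_j,u_j)$ be given by (1.3) with $\varepsilon=\varepsilon_j$, and put $x_0:=\hat x$. Only $k$ of these pairs will be computed.

We have $L(x_j,u_j)=cx_j-\varepsilon_j\|x_j\|^2/2$ and $cx_j\le b\hat u$. Hence (2.4) gives $\varepsilon_j\|x_j\|^2\le K$, and this also holds for $j=0$. By (2.3), $bu_j\ge cx_i-K\theta$ for $i<j$. With $l_j:=bu_j+K\theta$ and $l_{2^k}:=b\hat u$, it follows that

$$(3.1)\qquad cx_i\le l_j\qquad\text{for }0\le i<j\le2^k .$$

We maintain indices $i<j$, initially $0$ and $2^k$, such that

$$(3.2)\qquad l_j-cx_i<(j-i-1)\eta' .$$

Solve the problem with index $p=(i+j)/2$. If $cx_p-bu_p\le\eta$, then (2.2) shows that we are done. Otherwise $cx_p-l_p>\eta'$, and so

$$(l_p-cx_i)+(l_j-cx_p)<(j-i-2)\eta'.$$

Thus one of the pairs $(i,p)$, $(p,j)$ satisfies (3.2), and we continue with it. After $k$ failures we would have $j=i+1$, and (3.2) would contradict (3.1). □

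For the lower bound we give the method more freedom. It knows $m$, $c$, $\hat x$, $\hat u$ and $b\hat u$. In a *penalty step* it selects any differentiable strictly convex $\phi:R^n\to R$ such that $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It then receives the solution of

$$(3.3)\qquad \max_x\ cx-\phi(x)\quad\text{s.t. } Ax\le b,\ x\ge0,$$

some optimal multipliers $(u,v)$, and every row $(A_i,b_i)$ with $u_i>0$. It has no other access to $A$ and $b$.

The dual of (3.3) is to minimize $bu+\phi^*(c-A^Tu+v)$ over $(u,v)\ge0$, where $\phi^*$ is the convex conjugate of $\phi$. The choice $\phi=\frac\varepsilon2\|x\|^2$ gives (1.3), and $\phi=\frac\varepsilon2\|x-\bar x\|^2$ gives an augmented Lagrangian.

**3.2 Theorem** Let $\eta>0$, $k\ge1$ and $D>(2^k-1)\eta$. There is a $\delta>0$, depending only on $k$, $D$ and $\eta$, with the following property. No deterministic method with at most $k$ penalty steps always returns a $(\delta,\eta)$-solution for the programs (1.1) with $n=2$, $m=k+2$ and $b\hat u-c\hat x=D$.

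**Proof** We may assume that exactly $k$ steps are taken. We construct the program while answering them. Choose $\gamma>\eta$ and $\lambda>1$ with $D=\gamma(\lambda2^k-1)$. Write $x=(s,t)$, and take $c=(1,0)$ and $\hat x=0$.

A *mark* is a pair $(\tau,\sigma)$ with $0\le\tau\le\infty$. Its *row* is the constraint

$$(3.4)\qquad z(x):=\gamma\big(\sigma-1+(1+t)e^{-\tau}\big)-s\ge0 .$$

A point $x\ge0$ *lies under* the mark if $1+t=e^\tau$ and $s\le\gamma\sigma$. We begin with the marks $(0,0)$ and $(\infty,\lambda2^k)$. The point $\hat x$ lies under the first. The row of the second is $s\le D$. We make it the first constraint and put $\hat u=\mathbf e_1$.

When $p$ steps remain, consecutive marks $(\tau',\sigma')$ and $(\tau'',\sigma'')$ will satisfy

$$(3.5)\qquad \min\{\lambda2^p,\ \tau''-\tau'\}\le\sigma''-\sigma'\le\tau''-\tau' .$$

This holds initially. Adding these inequalities shows that any two marks $(\tau,\sigma)$ and $(\bar\tau,\bar\sigma)$ with $\bar\tau$ finite satisfy $\sigma-\bar\sigma\ge\min\{\lambda,d\}$, where $d:=\tau-\bar\tau$ may have either sign. So if $x$ lies under $(\bar\tau,\bar\sigma)$, the row of $(\tau,\sigma)$ satisfies

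$$(3.6)\qquad z(x)\ge\gamma\psi(d)\ge0,\qquad \psi(d):=\min\{\lambda,d\}-1+e^{-d}.$$

*Answering a step.* Let $p\ge1$ and $M:=\lambda2^{p-1}$. Between consecutive marks define

$$\sigma(\tau):=\max\big\{\sigma'+\min\{\tau-\tau',M\},\ \ \sigma''-(\tau''-\tau)\big\},$$

omitting the second entry if $\tau''=\infty$. By (3.5),

$$\min\{\tau-\tau',M\}+\min\{\tau''-\tau,M\}\le\sigma''-\sigma'\le\tau''-\tau'.$$

It follows that

$$\min\{M,\tau-\tau'\}\le\sigma(\tau)-\sigma'\le\tau-\tau',\qquad \min\{M,\tau''-\tau\}\le\sigma''-\sigma(\tau)\le\tau''-\tau .$$

Hence $\sigma(\cdot)$ is continuous on $[0,\infty)$, and inserting any one mark $(\tau,\sigma(\tau))$ gives (3.5) with $p-1$ in place of $p$.

Given $\phi$, let $x(\tau)=(s(\tau),t(\tau))$ be the unique maximizer of $cx-\phi(x)$ subject only to $x\ge0$ and the row of $(\tau,\sigma(\tau))$. The origin is feasible by (3.6). Thus all $x(\tau)$ lie in the compact set where $cx-\phi(x)\ge-\phi(0)$.

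If $\tau_j\to\tau$, every accumulation point of $x(\tau_j)$ is feasible for $\tau$, and is at least as good as each $x\ge0$ that satisfies the limiting row strictly. Such points are dense in the feasible set, so $x(\cdot)$ is continuous. The bounded continuous nonnegative function $\ln(1+t(\tau))$ therefore has a fixed point $\tau$. At this point (3.4) says that $x(\tau)$ lies under $(\tau,\sigma(\tau))$.

We insert this mark and add its row to the program. We answer with $x(\tau)$ and its multipliers, giving all other rows the multiplier zero. By (3.6) the answer satisfies the rows of all past and future marks. It therefore remains a solution of (3.3), with the same multipliers.

*The returned pair.* After $k$ steps there are $k+1$ rows $z_i$, belonging to marks $(\tau_i,\sigma_i)$. Let $H$ be the convex hull of $\hat x$ and the $k$ answers. Choose $\theta\in(0,1)$ with $\kappa:=\gamma e^{-\theta}>\eta$. For $d\ge\theta$ we have $\psi(d)\ge\psi_0:=\min\{\psi(\theta),\lambda-1\}>0$. We claim that

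$$(3.7)\qquad s-\gamma(\sigma_i-1)\ge\kappa-(1+1/\psi_0)\,z_i(x)\qquad\text{for all }x\in H\text{ and all }i.$$

Both sides are affine in $x$, so it suffices to consider a point under a mark. There the left side equals $\gamma e^{-d}-z_i(x)$. If $d\le\theta$, then $\gamma e^{-d}\ge\kappa$. If $d>\theta$, then $z_i(x)/\psi_0\ge\gamma\ge\kappa$ by (3.6). This proves (3.7).

Let the method return $(x,u)\ge0$. If $x$ is farther than $\delta$ from $H$, choose as the last constraint an inequality with unit normal that holds on $H$ and that $x$ violates by more than $\delta$. All answers remain valid, and $r(x,u)>\delta$.

Otherwise let the last constraint be $0x\le0$, and suppose that $r(x,u)\le\delta$. In what follows, sums run over the first $k+1$ rows, and constants depend only on $k$, $D$ and $\eta$. The residuals of the two columns give

$$(3.8)\qquad \sum u_i\gamma e^{-\tau_i}\le\delta,\qquad \sum u_i\ge1-\delta,\qquad \sum u_i\le1+\delta\ \ \text{if } s>\delta .$$

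Let $I:=\{i\mid u_i>\delta\}$ and $W:=\sum_{i\in I}u_i$, so that $W\ge1-(k+2)\delta$. For $i\in I$ we have $|z_i(x)|\le\delta$. Since $\|\nabla z_i\|\le1+\gamma$, applying (3.7) at the point of $H$ nearest to $x$ gives

$$\gamma(\sigma_i-1)\le s-\kappa'\quad\text{for } i\in I,\qquad \kappa':=\kappa-C\delta,$$

with a constant $C$. Also $b_i=\gamma(\sigma_i-1)+\gamma e^{-\tau_i}$ and $\gamma(\sigma_i-1)\le D$ for every $i$. By (3.8),

$$bu\le W(s-\kappa')+(k+1)D\delta+\delta .$$

Take $\delta$ so small that $\kappa'>\delta$. If $s\le\kappa'$, use the lower bound on $W$. If $s>\kappa'$, use $W\le1+\delta$ and $s\le D+\delta$. In both cases $W(s-\kappa')\le s-\kappa'+O(\delta)$. Hence $cx-bu\ge\kappa-O(\delta)$, which exceeds $\eta$ for small $\delta$. □

**3.3 Remark** If $\log_2(1+D/\eta)$ is not an integer, the optimal number of steps for small $\delta$ is thus exactly $\lceil\log_2(1+D/\eta)\rceil$, and the plain quadratic penalty attains it.

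Determinism cannot be dropped. If the grid in Theorem 3.1 is prolonged, (3.1) shows that at most $D/\eta'$ of its indices fail. One index drawn at random from a long grid then succeeds with high probability. The lower bound of the next section does apply to randomized methods.

## 4. Bounds on the Number of Matrix Products

Call a program *normalized* if $A,b,c,\hat x,\hat u$ all have norm at most 3 and $D\le1$. Its dimensions are arbitrary. A method is now given $b,c,\hat x,\hat u$. In one *call* it selects any vectors $x,u$ and receives $Ax$ and $A^Tu$. All other computation is free.

**4.1 Theorem** Let $0<\delta\le\eta\le1/4$. For normalized programs, deterministic methods can find

(a) a pair $(x,u)\ge0$ with $r(x,u)\le\delta$, in $O(\delta^{-2}\ln(1/\delta))$ calls;

(b) a pair $(x,u)\ge0$ with $\|((Ax-b)_+,(c-A^Tu)_+)\|\le\delta$ and $|cx-bu|\le\delta$, in $O(\delta^{-2}\ln(1/\delta))$ calls;

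(c) a $(\delta,\eta)$-solution, in $O(\delta^{-5}e^{1/\eta})$ calls.

The implied constants are absolute.

**Proof** For $0<\varepsilon,\mu\le1$, the solution of (2.1) has $x=(c-A^Tu)_+/\varepsilon$, where $u\ge0$ minimizes

$$\Phi(u):=bu+\frac\mu2\|u\|^2+\frac1{2\varepsilon}\|(c-A^Tu)_+\|^2 .$$

This function is $\mu$-strongly convex, its gradient has Lipschitz constant $\ell=\mu+9/\varepsilon$, and $\Phi(0)-\min\Phi\le9/(2\varepsilon)+9/(2\mu)$. After $j$ steps, the accelerated projected gradient method has at most $2(1-\sqrt{\mu/\ell}\,)^j$ times its initial objective error [14, Sections 2.2-2.3]. Each step takes two calls. Hence

$$(4.1)\qquad O\big((\varepsilon\mu)^{-1/2}\ln(1/(\varepsilon\mu\delta))\big)$$

calls give a nonnegative pair within distance $\delta^2/20$ of the saddle point. Both $r$ and $cx-bu$ are 5-Lipschitz, so their values at the two pairs differ by at most $\delta^2/4$.

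(a) Take $\varepsilon=\mu=\delta^2/8$. By (2.2) and (2.3),

$$E\le1+\sqrt{18\varepsilon E}\le1+\sqrt{E/2}.$$

Thus $E\le2$, and $r\le\delta/2$ at the saddle point.

(b) The pair computed in (a) has infeasibility at most $\delta$, and $cx-bu\ge-\delta$. If $cx-bu>0$, move the pair toward $(\hat x,\hat u)$ until $cx-bu=0$. By convexity this does not increase the infeasibility.

(c) Apply Proposition 2.2 with $h=\eta$, $\varepsilon_0=\delta^2$ and

$$N=\left\lceil\frac{2+18\eta^2}{\eta^2(1-\eta)}\right\rceil .$$

Some index $i$ has $cx_i-bu_i\le\eta-\eta^2$, and then $r(x_i,u_i)\le\delta/2$ by (2.2). We approximate and test all $N$ saddle points. For each of them

$$(\varepsilon_i\mu_i)^{-1/2}=\delta^{-2}(1-\eta)^{-(N+1)/2}=O(\delta^{-2}e^{1/\eta}).$$

The logarithm in (4.1) is $O(1/\delta)$, and $N=O(\delta^{-2})$. □

We now show that the exponential in (c) is necessary. Call a matrix $B$ *admissible* if $\|B\|\le1$ and $B\xi^*=0$ for some $\xi^*$ with $\xi_1^*=1$ and $\|\xi^*\|\le2$. For $0<h\le1/2$, $\rho:=1-h$, $0<a\le1$ and $N:=\lfloor a^{-2}\rfloor$, consider

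$$(4.2)\qquad \begin{aligned}\max\ \ &a\sum_{j=1}^N(s_j-y_j)\\ \text{s.t. }\ &s_j-y_j\le a,\quad s_j-\rho s_{j-1}\le0\quad(j=1,\dots,N),\\ &B\xi\le0,\quad -B\xi\le0 .\end{aligned}$$

The variables are $x=(s_1,\dots,s_N,y,\xi^+,\xi^-)\ge0$, and we abbreviate $\xi:=\xi^+-\xi^-$ and $s_0:=\xi_1$. Denote the multipliers of the four groups of rows by $u=(p,q,w^+,w^-)$.

Take $\hat x=0$. Let $\hat u$ have every $p_j=a$ and all other components zero. Both points are feasible, and

$$D=\|b\|^2=\|\hat u\|^2=Na^2\le1,\qquad \|c\|^2\le2 .$$

For every real vector $x$ we have $\|Ax\|^2\le6\|s\|^2+2\|y\|^2+4\|\xi\|^2\le8\|x\|^2$. So (4.2) is normalized whenever $B$ is admissible.

The idea is that the $s_j$ decrease geometrically, and each $s_j$ below $a$ contributes about $as_j$ to the gap. The gap is small only if the sequence stays above $a$ almost to its end. This makes $\xi_1$ exponentially large, while $B\xi$ must remain small.

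**4.2 Proposition** Let $\eta>0$ be sufficiently small, and let

$$(4.3)\qquad (\delta,T)=\big(\eta,\ e^{1/(16\eta)}\big)\qquad\text{or}\qquad(\delta,T)=\big(\eta^4,\ e^{1/\eta}\big).$$

There are $a$ and $h$ such that, for every admissible $B$, every $(\delta,\eta)$-solution of (4.2) satisfies

$$(4.4)\qquad \|B\xi\|\le\delta,\qquad \xi_1\ge100\,T\delta .$$

**Proof** We shall choose $a$, $h$ and an integer $J$ with $1\le J<N$ so that

$$(4.5)\qquad \delta\le\frac{ha}4,\qquad \frac{a^2\rho(1-\rho^J)}h-\frac{aJ\delta}h-2\delta>\eta .$$

In particular $a\ge8\delta$. Put $q_{N+1}:=0$. Since $r$ bounds the norms of the primal and dual infeasibilities,

$$(4.6)\qquad \|B\xi\|\le\delta,\qquad s_j\le\rho s_{j-1}+\delta,\qquad p_j+q_j-\rho q_{j+1}\ge a-\delta,$$

and $\|B^T(w^+-w^-)-\rho q_1\mathbf e_1\|\le\delta$. Taking the scalar product of the last vector with $\xi^*$ gives $\rho q_1\le2\delta$. Hence $q_1\le4\delta$.

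Call an index $j\in\{1,\dots,N\}$ *low* if $s_j<a-\delta$. For a low $j$, the row $s_j-y_j\le a$ has slack greater than $\delta$, so $p_j\le\delta$. By (4.6), $q_j\ge a-2\delta\ge6\delta$. This shows that the index 1 is not low. It also shows that the row with multiplier $q_j$ has slack at most $\delta$, that is,

$$(4.7)\qquad s_j+\delta/h\ge\rho\,(s_{j-1}+\delta/h)\qquad\text{for low }j.$$

The successor of a low index is low, by (4.6) and $\delta\le h(a-\delta)$.

Next we estimate the gap, which equals $a\sum_j(s_j-y_j-p_j)$. The numbers

$$\alpha_j:=\min\{p_j,\ a-s_j+y_j\},\qquad \beta_j:=\min\{y_j,\ a-p_j\}$$

are $2N$ of the components of the vector in (1.2). If $\alpha_j=a-s_j+y_j$, then

$$s_j-y_j-p_j=(a-p_j)-\alpha_j\ge\beta_j-\alpha_j .$$

If $\alpha_j=p_j$, as is the case for every low $j$, then $a-p_j>\delta$. Hence $\beta_j=y_j$ and

$$s_j-y_j-p_j=s_j-\beta_j-\alpha_j .$$

Since $a\sum_j(|\alpha_j|+|\beta_j|)\le a\sqrt{2N}\,\delta\le2\delta$, we obtain

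$$(4.8)\qquad cx-bu\ge a\sum_{j\text{ low}}s_j-2\delta .$$

Suppose that $N-J$ is low, and let $j$ be the last index that is not low. Then $1\le j<N-J$ and $s_j+\delta/h\ge a$. By (4.7),

$$s_{j+i}\ge\rho^ia-\delta/h\qquad\text{for } i=1,\dots,J.$$

Now (4.8) and (4.5) give $cx-bu>\eta$, a contradiction.

Therefore $s_{N-J}-\delta/h\ge a-\delta-\delta/h\ge a/2$. By (4.6), $s_j-\delta/h\le\rho(s_{j-1}-\delta/h)$ for all $j$. Consequently

$$(4.9)\qquad \xi_1=s_0\ge\frac a2\,\rho^{-(N-J)}\ge\frac a2\,e^{h(N-J)} .$$

It remains to choose the parameters. For $\delta=\eta$ take $h=1/2$, $J=1$ and $a^2=8\eta$. The second condition in (4.5) reads $2\eta-2a\eta>\eta$, so (4.5) holds for small $\eta$. By (4.9),

$$\xi_1/\delta\ge\eta^{-1/2}e^{1/(16\eta)-1}.$$

For $\delta=\eta^4$ take $h=\eta$, $J=\lceil\eta^{-1}\ln(1/\eta)\rceil$ and $a^2=\eta^2(1+3\eta)$. Then $\rho^J\le\eta$, and the left side of the second condition is at least $\eta+\eta^2-O(\eta^3\ln(1/\eta))$. Again (4.5) holds for small $\eta$. Moreover $h(N-J)\ge1/\eta-\ln(1/\eta)-4$, so

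$$\xi_1/\delta\ge\tfrac12\eta^{-2}e^{1/\eta-4}.$$

In both cases $J<N$ and $\xi_1/\delta\ge100\,T$ for small $\eta$. □

**4.3 Theorem** Let $\eta>0$ be sufficiently small and let $(\delta,T)$ be as in (4.3). For every method, deterministic or randomized, that makes at most $T$ calls, there is a normalized program on which it returns a $(\delta,\eta)$-solution with probability at most $1/3$.

**Proof** Take the random matrix $B$ of Theorem A.1 with $k=\lfloor T\rfloor+2$, and form (4.2) as in Proposition 4.2. The vectors $b,c,\hat x,\hat u$ do not depend on the entries of $B$, and a call to $A$ can be answered with one call to $B$. So with probability at least $2/3$, $B$ is admissible and the output satisfies

$$|\xi_1|\le17k\|B\xi\|\le51\,T\|B\xi\|.$$

This is incompatible with (4.4). Averaging over $B$ gives one admissible matrix for which the method fails with probability at least $2/3$. □

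For $\delta=\eta^4$, the worst-case number of calls thus lies between $e^{1/\eta}$ and $O(\eta^{-20}e^{1/\eta})$.

An SOR sweep is not a call, so we treat it separately. With $x$ as in (1.3), recomputed after each update, a sweep performs

$$u_i\leftarrow\big(u_i+\omega\varepsilon(A_ix-b_i)/\|A_i\|^2\big)_+$$

for the rows in their given order, and then $v_j\leftarrow(v_j-\omega\varepsilon x_j)_+$ for the columns.

**4.4 Corollary** Let $\eta$, $\delta$ and $T$ be as in Theorem 4.3. There is a normalized program, with at most five nonzeros in each row and column of $A$, and an order of its rows, with the following property. Starting from $(u,v)=(\hat u,A^T\hat u-c)$, none of the pairs $(x_+,u)$ produced in the first $\lfloor T\rfloor$ sweeps is a $(\delta,\eta)$-solution, however $\varepsilon>0$ and $\omega$ are varied.

**Proof** We use a path matrix of the type employed in [5,14]. Let $k=\lfloor T\rfloor+1$ and

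$$B\xi:=\tfrac12\big(\xi_1/\sqrt k-\xi_2,\ \ \xi_2-\xi_3,\ \dots,\ \xi_k-\xi_{k+1}\big).$$

It is admissible, with $\xi^*=(1,k^{-1/2},\dots,k^{-1/2})$. In (4.2), list the pairs of rows $\pm B_i\xi\le0$ in the order $i=k,\dots,1$.

The entries of $b$, $c$ and the starting point that belong to these rows and to $\xi^\pm$ are zero. A zero multiplier $w_i^\pm$ stays zero if $\xi_i=\xi_{i+1}=0$ when it is updated. By induction, after $j$ sweeps $w_i^\pm=0$ for $i>j$, while $\xi_i^\pm$ and the corresponding components of $v$ vanish for $i>j+1$.

So $\xi_{k+1}^\pm=0$ throughout the first $k-1$ sweeps. Summing the components of $B\xi$ then gives $|\xi_1|\le2k\|B\xi\|$, which is incompatible with (4.4). □

**4.5 Remark** Take $B=0$ of order one and $\delta=\eta^4$. Then (4.2) has only $O(\eta^{-2})$ rows and columns, yet every $(\delta,\eta)$-solution has $\|x\|\ge\eta^4e^{1/\eta}$. By (2.2), a solution of (1.3) can pass (1.4) only if $\varepsilon\le\eta^{-7}e^{-2/\eta}$. Exponentially small parameters, such as those in Theorem 3.1, are therefore unavoidable.

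It is essential here that, as in [11, Theorem 4.1], no bound on a solution is assumed. If (1.1) has a primal-dual solution of norm $R$, using it in (2.3) with $\mu=\varepsilon$ gives $E\le\varepsilon R^2$. The cost of (1.4) is then polynomial in $R$, $1/\delta$ and $1/\eta$.

## Appendix

Lower bounds of the following order for linear equations are known for deterministic methods [13] and for randomized methods (see [8]). We give a direct proof of the form we need. It uses the standard device of exposing a Gaussian matrix one product at a time, as in [4].

**A.1 Theorem** For each $k\ge2$ there is a random matrix $B$ with the following property. Let any method, possibly randomized, make at most $k-2$ calls to $B$ and return a vector $\xi$. Then with probability at least $2/3$, $B$ is admissible and $|\xi_1|\le17k\|B\xi\|$.

**Proof** Let $d$ be a multiple of $4k$ and let $\beta:=1-1/(4k)$. Let $Z$ be a $\beta d\times d$ matrix with independent $N(0,1/d)$ entries. Put

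$$S:=\operatorname{diag}\big(1/(2\sqrt k),1,\dots,1\big),\qquad B:=ZS/3 .$$

We keep $k$ fixed and let $d\to\infty$. Below, $o(1)$ denotes convergence to zero in probability, uniformly over all methods.

With probability tending to one, $\|Z\|\le3$ [7]. The kernel of $Z$ is a uniformly distributed subspace of dimension $d/(4k)$. So the projection of $\mathbf e_1$ on it has squared norm $1/(4k)+o(1)$. Rescaling this projection gives a kernel vector $\zeta^*$ with $\zeta_1^*=1$ and $\|\zeta^*\|^2=4k+o(1)$. The vector $\xi^*:=S^{-1}\zeta^*/(2\sqrt k)$ then shows that $B$ is admissible with probability tending to one.

By orthogonalizing and adding queries, we may assume that the method observes

$$Zv_1,\ Z^Tw_1,\ \dots,\ Zv_k,\ Z^Tw_k$$

in this order, where the $v_j$ are orthonormal, the $w_j$ are orthonormal, $v_1=\mathbf e_1$, and $S\xi$ is in the span of the $v_j$. Let $P_j$ and $Q_j$ be the projections on the spans of $w_1,\dots,w_j$ and of $v_1,\dots,v_j$ respectively, with $P_0=0$.

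Given the observations so far, the block of $Z$ between the orthogonal complements of the two query spaces is still a matrix of independent $N(0,1/d)$ entries. After adding independent Gaussian components in the missing directions, we can therefore write

$$(I-P_{j-1})Zv_j=(I-P_{j-1})f_j,\qquad (I-Q_j)Z^Tw_j=(I-Q_j)g_j .$$

Here each $f_j$ and $g_j$ has independent $N(0,1/d)$ entries and is independent of all that precedes it. For $i<j$ we have $w_iZv_j=g_iv_j$, and so

$$(A.1)\qquad Zv_j=f_j+\sum_{i<j}(g_iv_j-w_if_j)\,w_i .$$

Let $V,W,F,G$ be the matrices with columns $v_j,w_j,f_j,g_j$. The products $w_if_j$ for $i<j$, and $g_iv_j$ for $j\le i$, each have law $N(0,1/d)$. Also $F^TF=\beta I+o(1)$ and $G^TG=I+o(1)$.

Let $U$ be the upper triangular part of $F^TW$, diagonal included, and let $U'$ be the strictly upper triangular part of $G^TV$. The discarded entries are $o(1)$. Hence $\|U\|\le\sqrt\beta+o(1)$ and $\|U'\|\le1+o(1)$. With $K:=UU'$, (A.1) gives

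$$F^TZV=\beta I+K+o(1).$$

So with probability tending to one,

$$(A.2)\qquad \|F\|\le1,\qquad\|K\|\le1,\qquad\|F^TZV-(I+K)\|\le1/(2k).$$

Assume (A.2). Write $S\xi=V\zeta$ and $y:=(I+K)\zeta$. Since $K$ is strictly upper triangular, $\zeta=\sum_{j=0}^{k-1}(-K)^jy$, and hence $\|\zeta\|\le k\|y\|$. Since the first column of $K$ is zero,

$$\zeta_1^2\le\|\zeta\|^2-\|K\zeta\|^2=(\zeta-K\zeta)y\le2k\|y\|^2 .$$

Finally $\zeta_1=\xi_1/(2\sqrt k)$, so (A.2) gives

$$3\|B\xi\|\ge\|F^TZV\zeta\|\ge\frac{\|y\|}2\ge\frac{|\xi_1|}{4\sqrt2\,k}.$$

As $12\sqrt2<17$, any sufficiently large $d$ has the required property. □

## References

1. R. Andreani, J. M. Martínez and B. F. Svaiter: "A new sequential optimality condition for constrained optimization and algorithmic consequences", SIAM Journal on Optimization 20, 2010, 3533-3554.

2. D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue and W. Schudy: "Practical large-scale linear programming using primal-dual hybrid gradient", Advances in Neural Information Processing Systems 34, 2021.

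3. D. Applegate, O. Hinder, H. Lu and M. Lubin: "Faster first-order primal-dual methods for linear programming using restarts and sharpness", Mathematical Programming 201, 2023, 133-184.

4. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth: "The gradient complexity of linear regression", Conference on Learning Theory, 2020.

5. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford: "Lower bounds for finding stationary points II: first-order methods", Mathematical Programming 185, 2021, 315-355.

6. S. Chewi, S. Bubeck and A. Salim: "On the complexity of finding stationary points of smooth functions in one dimension", Algorithmic Learning Theory, 2023.

7. K. R. Davidson and S. J. Szarek: "Local operator theory, random matrices and Banach spaces", Handbook of the Geometry of Banach Spaces I, North-Holland, Amsterdam 2001, 317-366.

8. M. Dereziński, M. W. Mahoney, R. A. Meyer and C. Musco: "From smoothed analysis to backward error: the power of adaptive perturbations", arXiv:2611.18545, 2026.

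9. J. Diakonikolas and G. Kornowski: "Nearly-tight oracle complexity of packing and covering linear programs", arXiv:2611.30805, 2026.

10. A. Ehrenfeucht: "An application of games to the completeness problem for formalized theories", Fundamenta Mathematicae 49, 1961, 129-141.

11. O. L. Mangasarian: "Some applications of penalty functions in mathematical programming", Computer Sciences Technical Report 544, University of Wisconsin-Madison, 1984.

12. I. Necoara, A. Patrascu and F. Glineur: "Complexity of first order inexact Lagrangian and penalty methods for conic convex programming", arXiv:1506.05320, 2015.

13. A. S. Nemirovsky: "Information-based complexity of linear operator equations", Journal of Complexity 8, 1992, 153-175.

14. Y. Nesterov: "Introductory lectures on convex optimization", Kluwer, Boston 2004.

15. B. O'Donoghue: "Operator splitting for a homogeneous embedding of the linear complementarity problem", SIAM Journal on Optimization 31, 2021, 1999-2023.

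16. Y. Ouyang and Y. Xu: "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems", Mathematical Programming 185, 2021, 1-35.

17. T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno: "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms", Mathematical Programming 200, 2023, 531-568.
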